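# Risk Aversion Can Lower the Regret Exponent from 1/2 to 2/7 When Conditional Welfare Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare risk-averse and risk-neutral policy learning in the model of Burgh and Melo (2026), where conditional welfare is bounded and known and the covariate distribution is sampled. Suppose a policy class allows risk-neutral regret $O(n^{-1/2})$, uniformly over welfare functions and covariate distributions. We show that it then allows regret $O(n^{-2/7})$, up to logarithms, under every law-invariant concave risk measure that is Lipschitz in $L^1$. The exponent $2/7$ is optimal: it is attained by an explicit class of infinite VC dimension and a coherent risk measure that uses only tail levels between $1/4$ and $5/8$. For risk measures built from finitely many tail levels, the optimal exponent is $1/3$. The exponent remains $1/2$ for Lipschitz risk measures that are of $\varphi$-divergence type or strongly monotone. The results extend to every risk-neutral rate $n^{-a}$ with $0<a\le 1/2$.

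***Keywords—*** Treatment allocation, coherent risk measures, Kusuoka representation, minimax regret, lower bounds.

## 1. Introduction

If a planner who maximizes average welfare can learn a good treatment rule, how much more data does a risk-averse planner need? Burgh and Melo (2026), henceforth BM, give an answer in terms of upper bounds. Their planner knows the conditional welfare function, samples $n$ covariate vectors, and ranks rules by a risk measure $\rho$. Their Theorem 4.1 bounds regret by a multiple of $\mathfrak R_n+n^{-1/2}$, where $\mathfrak R_n$ is the Rademacher complexity of the welfare class. The multiple is proportional to a Lipschitz constant $L_\varphi$ for $\varphi$-divergence risk measures, and to $1/\alpha_{\min}$ for coherent measures whose Kusuoka representation uses no tail level below $\alpha_{\min}$. In both cases, risk aversion costs a constant factor in the bound.

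With known welfare, however, Rademacher complexity can greatly overstate the difficulty of the problem. If all rules are allowed, it need not vanish, yet the planner has zero regret from treating everyone who gains. The natural strengthening of BM's theorem replaces $\mathfrak R_n$ by the risk-neutral minimax regret of the class. This would show that risk aversion costs a constant factor in the learning problem itself.

This paper shows that the strengthening holds, up to a logarithm, for the first of BM's two families and fails for the second. It also determines the size of the failure.

**Contributions.** Assume that risk-neutral minimax regret is $O(n^{-a})$ for some $a\in(0,1/2]$, uniformly over welfare functions. Assume also that $\rho$ is law invariant, concave and Lipschitz in $L^1$.

First, we turn a risk-neutral learner into a risk-averse one. To reach regret $\epsilon$, it suffices to multiply the risk-neutral sample bound $\epsilon^{-1/a}$ by $\epsilon^{-3/2}$, up to logarithms. The factor falls to $\epsilon^{-1}$ when $\rho$ uses finitely many tail levels (Theorem 3.1).

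Second, we show that the factor is at most polylogarithmic for $\varphi$-divergence measures and for strongly monotone measures (Theorem 3.2).

Third, we prove that the factors $\epsilon^{-3/2}$ and $\epsilon^{-1}$ are necessary. For each $a$ we construct one policy class on which two fixed coherent risk measures, both with $\alpha_{\min}=1/4$, impose these costs on every learner (Theorem 4.1).

| Lipschitz risk measure | Guaranteed exponent | At $a=1/2$ |
|---|---|---|
| $\varphi$-divergence (AV@R, entropic) | $a$ | $1/2$ |
| Strongly monotone | $a$ | $1/2$ |
| Finitely many tail levels | $a/(1+a)$ | $1/3$ |
| General | $2a/(2+3a)$ | $2/7$ |

*Table 1. Regret exponents, ignoring logarithms. The last two rows are optimal in the worst case over policy classes and risk measures of the stated type.*

### 1.1 Related Literature

Regret bounds for distribution-sensitive criteria usually control the size of the policy class, following Kitagawa and Tetenov (2018). Examples include Kitagawa and Tetenov (2021) for rank-dependent welfare, Fan, Qi and Xu (2025) for AV@R, and, in supervised learning, Lee, Park and Shin (2020) and Leqi et al. (2022). For logged data and classes of finite combinatorial dimension, Wan, Li and Wu (2026) obtain root-$n$ minimax rates, up to logarithms, for a broad family of Lipschitz risk functionals. In these results risk aversion leaves the exponent unchanged. Bartl and Tangpi (2023) exhibit slower estimation rates, caused by sensitivity to very rare events. Our lower bounds use risk measures that can be estimated at rate $n^{-1/2}$ for any fixed rule.

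The risk-neutral problem with known welfare is a weighted version of the expectation maximization (EMX) problem of Ben-David et al. (2017). The closest method to ours is that of Hopkins et al. (2024), who run a learner on the possible labelings of a sample and validate the outputs. Adapted to our setting, it gives the factor $\epsilon^{-2}$, or exponent $1/4$ at $a=1/2$. We also borrow the idea of enumerating only a predictor's mistakes from Ben-David, Pál and Shalev-Shwartz (2009). The new step is a reweighting scheme that exploits the nesting of welfare tails.

On the lower-bound side, Hanneke, Larsen and Zhivotovskiy (2024) use known labels and a class whose members must each miss a few points. The districts in our construction are a device of that kind. Wegel et al. (2025) show that linear trade-offs between tasks can be hard to learn even when each task is solved. In our example every linear welfare objective is learnable at the fast rate.

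### 1.2 Organization

Section 2 sets out the model. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. Appendix A contains the proofs.

## 2. Treatment Allocation with Known Conditional Welfare

### 2.1 Welfare and Regret

Covariates $Z$ have an unknown law $P$ on a measurable space $\mathcal Z$. A *welfare function* is a measurable pair $\mu=(\mu_0,\mu_1):\mathcal Z\to[0,1]^2$, where $\mu_d(z)=\mathbb E[Y_d\mid Z=z]$. In the Roy model used by BM, the gain $\Delta=\mu_1-\mu_0$ is the integrated marginal treatment effect (Sasaki and Ura, 2024). As in BM's Section 4, the planner knows $\mu$, so we suppress the instrument. Every pair $\mu$ is compatible with that model, by taking $Y_d=\mu_d(Z)$.

A policy class $\Pi$ is a nonempty set of measurable rules $\pi:\mathcal Z\to\{0,1\}$. Conditional welfare under $\pi$ is $W_\pi=\mu_0+\pi\Delta$. For a law-invariant $\rho$, let $\rho_P(W_\pi)$ be its value when $Z\sim P$. We write $Pf=\int f\,dP$, and $P_n$ for the empirical law.

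A *learner* $\hat\pi$ maps $n$ independent draws from $P$ and a random seed to a rule in $\Pi$. The resulting assignment is jointly measurable in the sample, the seed and $z$. The minimax regret is

$$
\mathcal M_n(\rho,\Pi)=\sup_\mu\ \inf_{\hat\pi}\ \sup_P\ \mathbb E\Big[\sup_{\pi\in\Pi}\rho_P(W_\pi)-\rho_P(W_{\hat\pi})\Big].
$$

The risk-neutral case is $\rho=\mathbb E$.

**Assumption 1 (Risk-neutral rate).** There are $A\ge1$ and $a\in(0,1/2]$ such that $\mathcal M_n(\mathbb E,\Pi)\le An^{-a}$ for all $n\geq1$.

### 2.2 Risk Measures

**Assumption 2 (Lipschitz risk measure).** The functional $\rho$ is defined on the bounded random variables of an atomless standard probability space. It is monotone, translation invariant, concave and law invariant. There is $L\ge1$ such that $|\rho(W)-\rho(W')|\le L\,\mathbb E|W-W'|$ for all $[0,1]$-valued $W,W'$.

Define the *shortfall* $S_W(\eta)=\mathbb E(\eta-W)_+$. It is convex, and its right derivative is the distribution function $F_W$. The difference of two shortfalls is therefore 1-Lipschitz.

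Under Assumption 2, $\rho$ respects second-order stochastic dominance. That is, for $[0,1]$-valued variables, $S_W\le S_{W'}$ on $[0,1]$ implies $\rho(W)\ge\rho(W')$. See Föllmer and Schied (2016, Section 4.5) and Jouini, Schachermayer and Touzi (2006).

For such variables, the lower average value-at-risk satisfies

$$
\mathrm{AV@R}_\alpha(W)=\max_{\eta\in[0,1]}\Big\{\eta-\frac{S_W(\eta)}{\alpha}\Big\}=\frac1\alpha\int_0^1(\alpha-F_W(t))_+\,dt. \tag{1}
$$

A Kusuoka representation has the form $\rho=\inf_\nu\{\int \mathrm{AV@R}_\alpha\,\nu(d\alpha)+c(\nu)\}$, with $\nu$ ranging over a set of probability measures. If all of them are supported on $[\alpha_{\min},1]$, Assumption 2 holds with $L=1/\alpha_{\min}$. We say that $\rho$ has *finitely many tail levels* if they can all be supported on one finite subset of $(0,1]$.

**Example 2.1 ($\varphi$-divergence measures).** By BM's Proposition 3.3 and Lemma 4.1, these take the form
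$$\rho_\varphi(W)=\max_{\eta\in[0,1]}\mathbb E[\eta-\varphi^*(\eta-W)],$$
with $\varphi^*$ nondecreasing. We assume that $\varphi^*$ has a finite Lipschitz constant $L_\varphi\ge1$ on $[-1,1]$. This covers AV@R and entropic risk.

**Example 2.2 (Strongly monotone measures).** Call $\rho$ *strongly monotone* if there is $\lambda>0$ such that $\rho(W')-\rho(W)\ge\lambda\,\mathbb E[W'-W]$ whenever $W'\ge W$. This holds for $\lambda\mathbb E+(1-\lambda)\rho'$ with $\lambda\in(0,1]$ and $\rho'$ monotone. In particular, it holds for the order-one mean–semideviation with coefficient $c<1$.

**Example 2.3 (An uncertain tail level).** Consider a planner who knows that the relevant tail level lies in $[1/4,5/8]$ and has mean $1/2$. The worst-case criterion is

$$
\rho^\circ(W)=\inf\Big\{\int \mathrm{AV@R}_\alpha(W)\,\nu(d\alpha):\ \nu\big([\tfrac14,\tfrac58]\big)=1,\ \int\alpha\,\nu(d\alpha)=\tfrac12\Big\}.
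$$

Keeping only two of these mixing measures gives

$$
\rho^\bullet(W)=\min\Big\{\mathrm{AV@R}_{1/2}(W),\ \tfrac13\mathrm{AV@R}_{1/4}(W)+\tfrac23\mathrm{AV@R}_{5/8}(W)\Big\}.
$$

Both are coherent and satisfy Assumption 2 with $L=4$.

## 3. Regret Guarantees

### 3.1 Shortfalls and Short Lists

We first reduce the planner's problem to controlling a few shortfalls.

**Lemma 3.1 (Approximate dominance).** *Let Assumption 2 hold, let $\epsilon\geq0$, and let $W,W^*$ be $[0,1]$-valued. If $S_W\le S_{W^*}+\epsilon$ on $[0,1]$, then $\rho(W)\ge\rho(W^*)-L\epsilon$.*

**Lemma 3.2 (Few thresholds).** *For each $[0,1]$-valued $W^*$ and integer $r\ge1$, there is a set $K\subset[0,1]$ of at most $2r+1$ points such that every $[0,1]$-valued $W$ satisfies*
$$\max_{[0,1]}\,(S_W-S_{W^*})\le\max_K\,(S_W-S_{W^*})+r^{-2}.$$

Thus $O(\epsilon^{-1/2})$ thresholds suffice at accuracy $\epsilon$. The next result controls all of them with a single rule. Write $S_\pi$ for the shortfall of $W_\pi$ under $P$.

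**Proposition 3.1 (Short lists).** *Let Assumption 1 hold and fix $\mu$. Let $\epsilon=2^{-J}$ for an integer $J\ge1$, let $G=\{0,\epsilon,2\epsilon,\dots,1\}$, and let $1\le k\le|G|$. From at most $CkJ\epsilon^{-1/a}$ observations one can construct a list $\mathcal L\subset\Pi$ with*
$$\log|\mathcal L|\le CkJ^3\epsilon^{1-1/a}$$
*and the following property. For each $P$, each $\pi^*\in\Pi$ and each $\eta_1\le\dots\le\eta_k$ in $G$, with probability at least $1-\epsilon$ some $\pi\in\mathcal L$ satisfies*
$$S_\pi(\eta_i)\le S_{\pi^*}(\eta_i)+\epsilon\qquad\text{for all }i\le k. \tag{2}$$
*The constant $C$ depends only on $A$ and $a$.*

The idea is to give the risk-neutral learner a reweighted sample of the people to whom $\pi^*$ assigns the better arm. Its output then serves nearly all of them. If the output still falls short of $\pi^*$ at some threshold, it cannot be serving many other people below that threshold, so it predicts $\pi^*$ well there. Better predictions leave fewer labels to guess in the next round.

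### 3.2 Regret Bounds

In the next two theorems, $n\ge2$ and $C$ depends only on $A$, $a$ and $\rho$.

**Theorem 3.1 (General guarantees).** *Let Assumptions 1 and 2 hold.*

*(i) We have*
$$\mathcal M_n(\rho,\Pi)\le C\Big(\frac{\log^3n}{n}\Big)^{2a/(2+3a)}.$$

*(ii) If $\rho$ has finitely many tail levels, then*
$$\mathcal M_n(\rho,\Pi)\le C\Big(\frac{\log^3n}{n}\Big)^{a/(1+a)}.$$

**Theorem 3.2 (Criteria that keep the exponent).**

*(i) For $\rho_\varphi$ as in Example 2.1 and every class $\Pi$,*
$$\mathcal M_n(\rho_\varphi,\Pi)\le L_\varphi\Big(\mathcal M_{\lfloor n/2\rfloor}(\mathbb E,\Pi)+C_0\sqrt{\frac{\log n}{n}}\Big),$$
*where $C_0$ is an absolute constant.*

*(ii) If Assumptions 1 and 2 hold and $\rho$ is strongly monotone, then $\mathcal M_n(\rho,\Pi)\le C(\log^3n/n)^{a}$.*

Part (ii) shows that any fixed positive weight on average welfare restores the risk-neutral exponent. A polynomial cost requires a planner who can be almost indifferent to some welfare gains.

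## 4. Lower Bounds

### 4.1 The Policy Class

Fix $a\in(0,1/2]$. For integers $R\ge4$ and $1\le k\le\sqrt R$, put $D=\lceil R^{1/a-1}\rceil$. Then
$$D\ge R,\qquad R^{1/a}\le RD\le2R^{1/a}. \tag{3}$$

The *region* $\mathcal Z_{R,k}$ is the disjoint union of three parts:

- a *floor* $[0,1/2)$;
- $R$ single points, called *districts*;
- $k$ *stages* $I_i\times\mathbb F_2^D\times\mathbb F_2$, where $I_i=[\frac12+\frac{i-1}{8k},\frac12+\frac i{8k})$ for $i=1,\dots,k$.

For $\theta\in\mathbb F_2^D$, define a half of stage $i$ by
$$H_{i,\theta}=\{(t,x,y):t\in I_i,\ y\ne\langle\theta,x\rangle\}.$$

The *exclusion sets* of the region are of three types:

- **(E1)** a single district;
- **(E2)** $H_{1,\theta_1}\cup\dots\cup H_{k,\theta_k}$;
- **(E3)** $H_{1,\theta_1}\cup\dots\cup H_{i,\theta_i}\cup H_{i,\theta'}$, where $i\le k$ and $\theta'\ne\theta_i$.

A set of type (E3) *stops* at stage $i$. It excludes more of that stage and nothing afterwards.

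Let $\mathcal Z$ be the disjoint union of all the regions. The class $\Pi_a$ consists of the measurable rules whose treated set lies in one region and is disjoint from at least one exclusion set of that region.

### 4.2 The Two Planners

**Proposition 4.1 (Risk-neutral planner).** *There is an absolute constant $A$ such that $\mathcal M_n(\mathbb E,\Pi_a)\le An^{-a}$ for all $n\ge1$.*

**Proposition 4.2 (Risk-averse planner).** *If $n\le kDR^2$ for some region $\mathcal Z_{R,k}$, then $\mathcal M_n(\rho^\circ,\Pi_a)\ge2^{-12}/R$. If moreover $k=1$, the same bound holds for $\rho^\bullet$.*

To see why the planners differ, take accuracy $\epsilon=1/R$. Excluding a district caps the risk-neutral loss at $\epsilon$. Small losses have small variance, so choosing one $D$-bit parameter takes only about $D/\epsilon$ observations. The option to stop makes the $k$ stages no harder than one.

The risk-averse planner can use neither shortcut. Excluding a district costs order $1/R$ at one tail level, and stopping costs order $1/k^2$ at another. Gains higher in the distribution do not offset either cost. With $k=\epsilon^{-1/2}$, this planner must learn order $kD$ bits, each requiring order $\epsilon^{-2}$ observations. The ratio of the two sample sizes is $k/\epsilon=\epsilon^{-3/2}$.

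**Theorem 4.1 (Optimality of the exponents).** *For every $a\in(0,1/2]$, the class $\Pi_a$ satisfies Assumption 1, and for all $n\ge1$,*
$$
\mathcal M_n(\rho^\circ,\Pi_a)\ge2^{-14}\,n^{-2a/(2+3a)},\qquad
\mathcal M_n(\rho^\bullet,\Pi_a)\ge2^{-14}\,n^{-a/(1+a)}.
$$
*Hence neither exponent in Theorem 3.1 can be increased.*

**Remark 1.** On $\Pi_{1/2}$, each individual $\mathrm{AV@R}_\alpha$ is learnable at rate $\sqrt{\log n/n}$, by Theorem 3.2(i). Their Kusuoka combination $\rho^\circ$ has minimax rate $n^{-2/7}$, up to logarithms. So although BM's uniform deviation bounds pass through the Kusuoka representation, minimax rates do not. This is consistent with their theorem, because the worst-case Rademacher complexity of $\Pi_a$ does not vanish. Their theorem also shows that no VC class could give these lower bounds.

## 5. Conclusion and Extensions

With known conditional welfare and a Lipschitz risk measure, a risk-neutral sample bound of $\epsilon^{-1/a}$ implies a risk-averse bound of $\epsilon^{-1/a-3/2}$, up to logarithms. No smaller exponent holds in general. The cost is absent for $\varphi$-divergence and strongly monotone criteria, so it is not determined by the lowest tail level that the planner uses.

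Three questions remain. Our upper and lower bounds differ by logarithmic factors. Our learners enumerate exponentially long lists, and we make no claim of computational efficiency. Finally, we do not know the worst-case exponent for spectral risk measures, where Theorem 3.1 applies when the spectrum is bounded but our examples do not.

## Appendix A. Proofs

Constants denoted $C$ may change from line to line. We begin with two auxiliary facts.

**Lemma A.1.** *Let $\mathcal F$ be a finite family of measurable $[0,1]$-valued functions, and let $\tau=\max_{f\in\mathcal F}|\sqrt{P_nf}-\sqrt{Pf}|$. Then $\mathbb E\tau^2\le\log(2e|\mathcal F|)/n$. Moreover, for $f\in\mathcal F$,*
$$|P_nf-Pf|\le\min\{2\tau,\ 2\tau\sqrt{P_nf}+\tau^2\}.$$

*Proof.* Hoeffding (1963, Theorem 1) bounds the probability that $P_nf$ deviates from $Pf$ as far as $q$ by $e^{-n\,\mathrm{kl}(q,Pf)}$, where $\mathrm{kl}$ is binary relative entropy. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. Hence $\Pr(\tau^2\ge s)\le\min\{1,2|\mathcal F|e^{-ns}\}$, and integrating in $s$ gives the first claim. The second follows by factoring a difference of squares. ∎

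Fix $\mu$, and let $\pi^{\rm fb}=1\{\Delta\ge0\}$ be the first-best rule, which need not belong to $\Pi$. Put $h_\pi=1\{\pi=\pi^{\rm fb}\}$. Under the auxiliary welfare function $(1-\pi^{\rm fb},\pi^{\rm fb})$, the welfare of $\pi$ is $h_\pi$. Assumption 1 gives a risk-neutral learner $\mathsf{RN}$ for this auxiliary function with expected regret at most $3A(N+1)^{-a}$ on samples of every size $N\ge0$. For a reference rule $\pi^*\in\Pi$, write $h^*=h_{\pi^*}$.

**Lemma A.2.** *Let $v:\mathcal Z\to[0,1]$ be measurable. Draw $m$ observations from $P$ and keep each independently with probability $v(z)h^*(z)$. The output $\pi$ of $\mathsf{RN}$ on the kept observations satisfies*
$$\mathbb E\,P[vh^*(1-h_\pi)]\le3Am^{-a}.$$

*Proof.* Let $p=P[vh^*]$, which we may assume is positive. Given their number $N$, the kept observations are independent with law $P'=vh^*P/p$. Since $P'h^*=1$, the regret of $\pi$ under $P'$ is $P'(1-h_\pi)$.

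As $N$ is binomial, $\mathbb E(N+1)^{-1}\le1/(pm)$. By Jensen's inequality, the expectation in the lemma is at most $3Ap(pm)^{-a}\le3Am^{-a}$. ∎

### Proof of Lemma 3.1

Let $c$ be the largest point of $[0,1]$ with $S_W(c)\le\epsilon$, and let $V=\max\{W,c\}$. Then $S_V=0$ on $[0,c]$. If $c<1$, then $S_W(c)=\epsilon$, and $S_V=S_W-\epsilon\le S_{W^*}$ on $(c,1]$. Hence $\rho(V)\ge\rho(W^*)$. Finally, $\mathbb E|V-W|=S_W(c)\le\epsilon$, so $\rho(W)\ge\rho(V)-L\epsilon$. ∎

### Proof of Lemma 3.2

Let $K$ contain the points $j/r$ for $0\le j\le r$, and the quantiles $\min\{t:F_{W^*}(t)\ge j/r\}$ for $1\le j\le r$. Each open interval between consecutive points of $K$ has length at most $1/r$. The function $F_{W^*}$ varies by at most $1/r$ on it, since otherwise it would contain one of the quantiles.

On this interval, $S_{W^*}$ therefore lies at most $r^{-2}$ below its chord. The convex function $S_W$ lies below its own chord. The difference of the two chords is largest at an endpoint. ∎

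### Proof of Proposition 3.1

Fix $\eta_1\le\dots\le\eta_k$ in $G$, and set
$$w_i=(\eta_i-\min\{\mu_0,\mu_1\})_+-(\eta_i-\max\{\mu_0,\mu_1\})_+.$$
Then
$$0\le w_1\le\dots\le w_k\le1,\qquad S_\pi(\eta_i)-S_{\pi^*}(\eta_i)=P[w_i(h^*-h_\pi)]. \tag{4}$$

*Step 1: The procedure.* Let $m=\lceil(96A/\epsilon)^{1/a}\rceil$ and $T=8(kJ+1)$. There are $T$ rounds, each with a fresh batch of $m$ observations and fresh random seeds.

The state consists of predictors $g_i:\mathcal Z\to\{0,1\}$ and numbers $\gamma_i\in\{1,\frac12,\dots,2^{-J}\}$, for $i\le k$. Initially $g_i=0$ and $\gamma_i=1$. Each round reads an *instruction* $(U,i_0)$, where $U\subset\{1,\dots,m\}$ has at most $4mJ\epsilon$ elements and $0\le i_0\le k$. It then does the following.

1. Let $I$ contain, for each value taken by the $\gamma_i$, the largest index with that value. Independently give each observation $z$ at most one tag, choosing $i\in I$ with probability $\epsilon w_i(z)/(2\gamma_i)$. This is possible because
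$$v=\sum_{i\in I}\frac{\epsilon}{2\gamma_i}w_i\le\frac12+\frac14+\dots\le1.$$
2. Label an observation tagged $i$ by $g_i(z)$, and flip the labels at positions in $U$. Run $\mathsf{RN}$ on the tagged observations labeled 1, and add its output $\pi$ to the list.
3. If $i_0\ge1$, replace $(g_{i_0},\gamma_{i_0})$ by $(h_\pi,\max\{\gamma_{i_0}/2,\epsilon\})$.

Form $\mathcal L$ by running this procedure on the same data and seeds for every choice of thresholds and every sequence of instructions. This uses neither $P$ nor $\pi^*$.

The number of observations is $Tm\le CkJ\epsilon^{-1/a}$. Also,
$$|\mathcal L|\le|G|^k\,T\,\big[(m+1)^{4mJ\epsilon}(k+1)\big]^T.$$
Since $\log(m+1)$, $\log(k+1)$ and $\log|G|$ are at most $CJ$, this gives the stated size.

*Step 2: Good rounds.* Fix $P$, $\pi^*$ and the thresholds. We choose instructions, each depending only on the current and earlier rounds, that maintain
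$$P[w_i|g_i-h^*|]\le\gamma_i\qquad\text{for all }i. \tag{5}$$
This holds initially. Condition on the earlier rounds, and let $U^*$ be the positions of the tagged observations whose label before flipping differs from $h^*$. By (5),
$$\mathbb E|U^*|\le m|I|\epsilon/2\le mJ\epsilon.$$

Flipping the labels in $U^*$ keeps each observation with probability $vh^*$. By Lemma A.2, the resulting output has $\mathbb E\,P[vh^*(1-h_\pi)]\le\epsilon/32$.

Call the round *good* if $|U^*|\le4mJ\epsilon$ and $P[vh^*(1-h_\pi)]\le\epsilon/8$. Two applications of Markov's inequality show that the round is good with conditional probability at least $1/2$. If it is not good, use the instruction $(\emptyset,0)$.

*Step 3: Progress.* Consider a good round. Each $i$ has an index $i'\in I$ with $i'\ge i$ and $\gamma_{i'}=\gamma_i$. By (4), $w_i\le w_{i'}\le(2\gamma_i/\epsilon)v$, and so
$$P[w_ih^*(1-h_\pi)]\le\gamma_i/4\qquad\text{for all }i. \tag{6}$$

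If $\pi$ satisfies (2), use the instruction $(U^*,0)$. Otherwise some $i$ has
$$P[w_ih^*(1-h_\pi)]-P[w_i(1-h^*)h_\pi]>\epsilon.$$
By (6), both terms on the left are at most $\gamma_i/4$, and $\gamma_i>4\epsilon$. Their sum, $P[w_i|h_\pi-h^*|]$, is thus at most $\gamma_i/2$. The instruction $(U^*,i)$ halves $\gamma_i$ and preserves (5).

There can be at most $kJ$ halvings. Hence $s=kJ+1$ good rounds guarantee a listed rule satisfying (2). The number of good rounds stochastically dominates a $\mathrm{Binomial}(8s,1/2)$ variable. By Hoeffding's inequality, it is below $s$ with probability at most $e^{-9s/4}\le\epsilon$. ∎

### Proof of Theorem 3.1

Let $\epsilon=2^{-J}$, and fix $\pi^*$ with regret at most $\epsilon$. Use half the sample to construct $\mathcal L$.

For (i), apply Lemma 3.2 to $W_{\pi^*}$ with $r=\lceil\epsilon^{-1/2}\rceil$, and round the points of $K$ to $G$. We may take $k=\min\{2r+1,|G|\}$. A rule satisfying (2) has $S_\pi\le S_{\pi^*}+3\epsilon$ on $[0,1]$. By Lemma 3.1 its regret is at most $C\epsilon$.

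For (ii), take for each tail level a maximizer in (1) for $W_{\pi^*}$, and round it to $G$. Now $k$ is bounded by the number of levels. A rule satisfying (2) loses at most $2\epsilon/\alpha$ in $\mathrm{AV@R}_\alpha$ at each such level $\alpha$. Its regret is again at most $C\epsilon$.

Let $\hat P$ be the empirical law of the other half of the sample, and choose the rule in $\mathcal L$ that maximizes $\rho_{\hat P}(W_\pi)$. Lemma 3.1, applied in both directions, gives
$$|\rho_{\hat P}(W_\pi)-\rho_P(W_\pi)|\le L\Big(\epsilon+\max_{\eta\in G}\big|(\hat P-P)(\eta-W_\pi)_+\big|\Big). \tag{7}$$

Apply Lemma A.1 conditionally on $\mathcal L$. Regret never exceeds $L$, so failure of the list contributes at most $L\epsilon$. Expected regret is therefore at most
$$C\Big(\epsilon+\sqrt{kJ^3\epsilon^{1-1/a}/n}\Big).$$

If $n\ge CkJ^3\epsilon^{-1-1/a}$, there are enough observations to build the list, and this bound is at most $C\epsilon$. Take the largest $J$ meeting this condition. It is $O(\log n)$. Substituting $k\le C\epsilon^{-1/2}$ proves (i), and substituting $k\le C$ proves (ii). If no $J\ge1$ qualifies, then $n$ is bounded and the claims are trivial. ∎

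### Proof of Theorem 3.2

*Part (i).* Let $u_\eta(w)=\eta-\varphi^*(\eta-w)$. On $[0,1]^2$, this function is nondecreasing in $w$ and $L_\varphi$-Lipschitz in each argument. Put $m=\lfloor n/2\rfloor$.

For each $\eta\in\{0,1/m,\dots,1\}$, consider the welfare function with components $(u_\eta(\mu_d)-u_\eta(0))/L_\varphi$. Run a risk-neutral learner for it on the first $m$ observations, with expected regret at most $\mathcal M_m(\mathbb E,\Pi)+1/m$. Call the output $\pi_\eta$. At the grid point that maximizes $\sup_\pi Pu_\eta(W_\pi)$,
$$\mathbb E\,Pu_\eta(W_{\pi_\eta})\ge\sup_\pi\rho_{\varphi}(W_\pi)-L_\varphi\big(\mathcal M_m(\mathbb E,\Pi)+2/m\big).$$

Use the next $m$ observations to choose the $\eta$ with the largest sample mean of $u_\eta(W_{\pi_\eta})$. By Lemma A.1, this selection loses at most $CL_\varphi\sqrt{\log n/n}$ in expectation, with $C$ absolute. Finally, $\rho_\varphi(W_{\pi_\eta})\ge Pu_\eta(W_{\pi_\eta})$ for every $\eta$.

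*Part (ii).* Let $\epsilon=2^{-J}$ and suppose $n\ge CJ^3\epsilon^{-1/a}$. As in the previous proof, it suffices to obtain expected regret $O(\epsilon)$. Fix $\pi^*$ with regret at most $\lambda\epsilon/2$, and write $W^*=W_{\pi^*}$.

*Step 1: One-sided error controls distance.* For every $\pi\in\Pi$,
$$\rho_P(W^*)+\lambda P(W_\pi-W^*)_+\le\rho_P(\max\{W_\pi,W^*\})\le\rho_P(W_\pi)+LP(W^*-W_\pi)_+.$$
Since $(W^*-W_\pi)_+=|\Delta|h^*(1-h_\pi)$, it follows that
$$P|W_\pi-W^*|\le(1+L/\lambda)\,P[|\Delta|h^*(1-h_\pi)]+\epsilon/2. \tag{8}$$

*Step 2: A tree of rules.* Take any $\pi_0\in\Pi$ as the root. For each depth $j=1,\dots,J$, reserve $2J$ fresh batches of size
$$m_j=\big\lceil(24A(1+L/\lambda)2^j)^{1/a}\big\rceil.$$
Together they use at most half the sample. Tag each observation with probability $|\Delta(z)|$.

A node $\pi_{j-1}$ has one child for each choice of a depth-$j$ batch and a set of at most $8m_j2^{-j}$ positions. To obtain the child, label the tagged observations by $h_{\pi_{j-1}}$, flip the chosen positions, and run $\mathsf{RN}$ on those labeled 1. The logarithm of the number of nodes at depth $j$ is at most $CJ2^{j(1/a-1)}$.

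Suppose that $P|W_{\pi_{j-1}}-W^*|\le2^{1-j}$. Then a batch has at most $2m_j2^{-j}$ wrong labels in expectation. By Lemma A.2, Markov's inequality and (8), each batch independently has probability at least $1/2$ of supplying a child with $P|W_{\pi_j}-W^*|\le2^{-j}$. So, except with probability $J4^{-J}\le\epsilon$, some path satisfies these bounds at every depth.

*Step 3: Selection.* Let $\hat P$ be the empirical law of the other half of the sample. Call a path *admissible* if $\hat P|W_{\pi_j}-W_{\pi_{j-1}}|\le4\cdot2^{-j}$ for all $j$. On the path from Step 2, the corresponding population means are at most $3\cdot2^{-j}$. By Chebyshev's inequality, that path is admissible except with probability $C\sum_j2^j/n\le C\epsilon$.

Output the endpoint of an admissible path that maximizes $\rho_{\hat P}$, or $\pi_0$ if there is none.

For $j\geq1$, apply Lemma A.1 to the positive and negative parts of
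$$(\eta-W_{\pi_j})_+-(\eta-W_{\pi_{j-1}})_+,$$
over all $\eta\in G$ and all edges at depth $j$. Each such function is at most $|W_{\pi_j}-W_{\pi_{j-1}}|$. For $j=0$, apply the lemma to the functions $(\eta-W_{\pi_0})_+$. Since $a\le1/2$, the resulting variables $\tau_j$ satisfy
$$\mathbb E\tau_j^2\le CJ2^{j(1/a-1)}/n\le C2^j\epsilon^2/J^2.$$

Telescoping along any admissible path bounds the maximum in (7), at its endpoint, by $C\sum_{j=0}^J(2^{-j/2}\tau_j+\tau_j^2)$. This has expectation at most $C\epsilon$. The endpoint from Step 2 has regret at most $C\epsilon$, which completes the proof. ∎

### Proof of Proposition 4.1

Fix $\mu$ and $P$, and let $Q(B)=P[\Delta_+1_B]$. Given a region and an exclusion set $N$, it is best to treat the points of the region outside $N$ that have $\Delta>0$. This raises mean welfare by $Q(\mathcal Z_{R,k})-Q(N)$.

Within a region, the task is thus to minimize $Q(N)$. The minimum $\ell$ is at most $1/R$, because some district has $Q$-mass at most $1/R$.

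We may assume $n\ge3$. Take three subsamples of size $m=\lfloor n/3\rfloor$. We first find, in each region, an exclusion set $\hat N$ with
$$\mathbb E\,Q(\hat N)-\ell\le Cm^{-a}. \tag{9}$$
If $m<RD$, exclude a uniformly random district. By (3), its expected mass is at most $1/R\le(2/m)^a$. Now suppose $m\ge RD$.

*Step 1: Candidates.* On the first subsample, let $\hat\theta_i$ minimize the empirical value of $Q(H_{i,\theta})$. Let $\tau$ be the variable of Lemma A.1 for the $k2^D$ functions $\Delta_+1_{H_{i,\theta}}$.

The *candidates* are all districts, the set (E2) with parameters $\hat\theta_i$, and all sets (E3) that use the parameters $\hat\theta_i$ before their stopping stage. There are at most $R+1+k4^D$ of them. We claim that some candidate $N$ satisfies
$$Q(N)\le\ell+57\tau\sqrt\ell+16\tau^2\le(\sqrt\ell+29\tau)^2. \tag{10}$$

*Step 2: Proof of the claim.* Let $N^*$ be an optimal exclusion set. If it is a district, we are done. Otherwise let $i^*$ be its stopping stage, with $i^*=k+1$ for type (E2), and let $\theta_i$ be its parameters.

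Let $T_i$ be the $Q$-mass of $N^*$ in stages $i,\dots,k$, so that $T_1=\ell$ and $T_{k+1}=0$. For $i<i^*$, put $c_i=Q(H_{i,\theta_i})$ and $\hat c_i=Q(H_{i,\hat\theta_i})$. Then
$$T_i=c_i+T_{i+1},\qquad \sqrt{\hat c_i}\le\sqrt{c_i}+2\tau.$$

Call $i<i^*$ a *mistake* if $\hat\theta_i\ne\theta_i$. At a mistake, $N^*$ could have stopped with the pair $(\theta_i,\hat\theta_i)$. Its optimality therefore gives
$$T_{i+1}\le\hat c_i. \tag{11}$$

Call a mistake *heavy* if $c_i>4\tau^2$, and *light* otherwise. At a heavy mistake $\hat c_i\le4c_i$, so (11) yields $T_{i+1}\le\frac45T_i$. Also $\hat c_i-c_i\le4\tau\sqrt{c_i}+4\tau^2\le6\tau\sqrt{T_i}$. The total excess over any set of heavy mistakes is thus at most
$$6\tau\sqrt\ell\,\sum_{r\ge0}(4/5)^{r/2}\le57\tau\sqrt\ell.$$

If there is no light mistake, take the candidate that uses the $\hat\theta_i$ before stage $i^*$ and agrees with $N^*$ from then on. Otherwise, take the candidate that stops at the first light mistake $i$ with the pair $(\theta_i,\hat\theta_i)$. Its mass in that stage is at most $c_i+\hat c_i\le T_i+16\tau^2$. In both cases (10) holds.

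*Step 3: Choosing a candidate.* Let $\hat N$ be the candidate of least empirical $Q$-mass on the second subsample. Let $\tau'$ be the variable of Lemma A.1 for the candidates. Then
$$\sqrt{Q(\hat N)}\le\sqrt\ell+29\tau+2\tau'.$$
Since $k\le R\le D$, both $\mathbb E\tau^2$ and $\mathbb E\tau'^2$ are at most $CD/m$. Using $\ell\le1/R$, $RD\le m$ and (3), we obtain
$$\mathbb E\,Q(\hat N)-\ell\le C\Big(\sqrt{\frac D{Rm}}+\frac Dm\Big)\le\frac CR\Big(\frac{RD}m\Big)^{a}\le Cm^{-a}.$$
This proves (9).

*Step 4: Choosing a region.* Let $B_{R,k}$ be the resulting treated set in each region, and let $\hat Q$ be the empirical version of $Q$ on the third subsample. Choose a region that maximizes $\hat Q(B_{R,k})$. The maximum exists because only finitely many values are nonzero.

The sets $B_{R,k}$ are disjoint. Conditionally on the first two subsamples,
$$\mathbb E\sup_{R,k}|(\hat Q-Q)(B_{R,k})|\le\Big(\sum_{R,k}\frac{Q(B_{R,k})}m\Big)^{1/2}\le m^{-1/2}.$$
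Expected regret is therefore at most $Cm^{-a}+2m^{-1/2}$. All constants in this proof are absolute. ∎

### Proof of Proposition 4.2

*Step 1: Welfare and populations.* We use one welfare function for all regions and sample sizes:

- at a floor point $t$, set $\mu_0=\mu_1=t$;
- at a district, set $\mu_0=1/4$ and $\mu_1=1$;
- at a stage point $(t,x,y)$, set $\mu_0=t$ and $\mu_1=1$.

Let $\delta=1/R$. For $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$, define $P_{\boldsymbol\theta}$ on $\mathcal Z_{R,k}$ as follows. The floor carries Lebesgue measure. Each district has mass $(2-\delta)/(8R)$. On stage $i$, the density is
$$1+\delta\,1\{y=\langle\theta_i,x\rangle\}$$
with respect to Lebesgue measure in $t$, the uniform law in $x$, and counting measure in $y$. The three parts have masses $1/2$, $(2-\delta)/8$ and $(2+\delta)/8$, which sum to one.

Two distinct linear forms on $\mathbb F_2^D$ disagree on exactly half of their arguments. Leaving part of stage $i$ untreated therefore produces the following welfare density on $I_i$.

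| Untreated set | Density |
|---|---|
| $H_{i,\theta_i}$ | $1$ |
| $H_{i,\theta}$ with $\theta\ne\theta_i$ | $1+\delta/2$ |
| $H_{i,\theta}\cup H_{i,\theta'}$ with $\theta\ne\theta'$ | at least $3/2$ |

Consider the rule that excludes the set (E2) with the true parameters and treats the rest of the region. Its welfare distribution satisfies $F(t)\le t$ on $[0,1]$. Hence $\mathrm{AV@R}_\alpha\ge\alpha/2$ for every $\alpha$, and both $\rho^\circ$ and $\rho^\bullet$ are at least $1/4$.

*Step 2: The regret of any rule.* By monotonicity, we may enlarge the learner's rule so that it treats the whole region except one exclusion set. To do this measurably, take the first exclusion set that its treated set meets in a null set. The laws $P_{\boldsymbol\theta}$ have the same null sets, so this choice does not use $\boldsymbol\theta$.

Let $W$ be the resulting welfare and $F$ its distribution function. Always $F(t)=t$ on $[0,1/4)$, so $\mathrm{AV@R}_{1/4}(W)=1/8$.

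Suppose that $\alpha\in[1/2,5/8]$ and $0\le e\le b\le\alpha$ satisfy
$$F(t)\ge t\ \text{ on }[0,\alpha],\qquad F(t)\ge t+e\ \text{ on }[\alpha-b,\alpha]. \tag{12}$$
By (1),
$$\alpha\Big(\frac\alpha2-\mathrm{AV@R}_\alpha(W)\Big)=\int_0^\alpha\min\{F(t)-t,\ \alpha-t\}\,dt\ge\frac{eb}2.$$
Put weight $s=1/(4\alpha-1)$ on level $\alpha$ and weight $1-s$ on level $1/4$. This mixing measure has mean $1/2$, and $s\ge2/3>\alpha$. Therefore
$$\rho^\circ(W)\le\frac14-s\Big(\frac\alpha2-\mathrm{AV@R}_\alpha(W)\Big)\le\frac14-\frac{eb}2.$$
Regret is thus at least $eb/2$. We now verify (12) for each type of exclusion set.

- **(E1).** There is an atom of mass at least $1/(8R)$ at $1/4$. Take $\alpha=1/2$, $b=1/4$ and $e=1/(8R)$. Regret is at least $1/(64R)$.
- **(E3), stopping at $i$.** The density is at least $1$ before $I_i$ and at least $3/2$ on $I_i$. Take $\alpha=\frac12+\frac i{8k}$, $b=1/(16k)$ and $e=b/2$. Regret is at least $1/(1024k^2)\ge1/(1024R)$.
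- **(E2), with $M$ wrong parameters.** Take $\alpha=5/8$ and $b=M/(16k)$. The intervals with wrong parameters have total length $2b$, of which at least $b$ lies below $\alpha-b$. So (12) holds with $e=\delta b/2$, and regret is at least $(M/k)^2/(1024R)$.

When $k=1$, only the levels $\alpha=1/2$ and $\alpha=5/8$ occur. The corresponding mixing measures are the two that define $\rho^\bullet$, so the same bounds hold for it.

Let $\hat{\boldsymbol\theta}$ be the parameter vector of the exclusion set if it has type (E2), and zero otherwise. Let $M=\#\{i:\hat\theta_i\ne\theta_i\}$. In every case,
$$\text{regret}\ \ge\ \frac{(M/k)^2}{1024R}. \tag{13}$$

*Step 3: Information.* Draw $\boldsymbol\theta$ uniformly. If $\boldsymbol\theta$ and $\boldsymbol\theta'$ differ only in coordinate $i$, then
$$\mathrm{KL}(P_{\boldsymbol\theta}\|P_{\boldsymbol\theta'})\le\chi^2(P_{\boldsymbol\theta}\|P_{\boldsymbol\theta'})\le\frac1{8k}\cdot\frac12\cdot2\delta^2=\frac1{8kR^2}.$$

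Conditionally on the other coordinates, the mutual information between $\theta_i$ and the sample is therefore at most $n/(8kR^2)\le D/8$. Since $\theta_i$ is uniform on $2^D$ values and $D\ge4$, Fano's inequality gives
$$\Pr(\hat\theta_i\ne\theta_i)\ge1-\frac{D/8+\log2}{D\log2}\ge\frac12.$$
Thus $\mathbb E(M/k)^2\ge1/4$. By (13), expected regret is at least $2^{-12}/R$ for some $\boldsymbol\theta$. ∎

### Proof of Theorem 4.1

Assumption 1 holds by Proposition 4.1. By (3), $kDR^2\ge kR^{1+1/a}$.

For $\rho^\circ$, let $k$ be the least integer with $k\ge2$ and $k^{3+2/a}\ge n$, and put $R=k^2$. Then $n\le kDR^2$ and $R\le4n^{2a/(2+3a)}$.

For $\rho^\bullet$, take $k=1$, and let $R$ be the least integer with $R\ge4$ and $R^{1+1/a}\ge n$. Then $n\le DR^2$ and $R\le4n^{a/(1+a)}$.

Proposition 4.2 gives both bounds. ∎
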